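\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\overline{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\Large\textbf{Extremal Dependence of Higher Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the theory of co- and counter-monotonicity from prescribed marginals
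to prescribed $(m-1)$-dimensional margins of $n\ge m$ risks. We first prove a
rearrangement theorem of order $m$. Suppose that a compact set has full
$(m-1)$-dimensional projections and that its $m$-dimensional projections omit,
at every point, an orthant of a fixed parity. Then every law on the set, and
every monotone image of such a law, is extremal for all continuous, suitably
integrable $m$-supermodular payoffs, given its $(m-1)$-dimensional margins. For
$m=2$, this contains the theorems of Lorentz--Tchen and Dhaene--Denuit.

We then prove a Dall'Aglio theorem of order $m$ for non-negative losses that
are continuous apart from atoms at zero and whose $(m-1)$-dimensional margins
have positive densities with respect to the product of the marginals. The
answer has period four in $m$. For $n>m$, the Boole--Fr\'echet upper bound can
be a joint survival function if and only if $m\equiv2\pmod4$. The lower bound
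can be attained with continuous marginals if and only if $m\equiv0\pmod4$. For
all other $m$, it is attained exactly by the $m$-exclusive vectors, which never
have $m$ simultaneous claims.

\medskip
\noindent\textit{Key words and phrases}: Fr\'echet bounds; overlapping margins;
co-monotonicity; counter-monotonicity; joint exclusivity; higher-order
supermodularity; joint mixability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bounds on a portfolio under dependence uncertainty are most useful when one
joint law attains many of them at once. If only the marginals of
$X=(X_1,\dots,X_n)$ are known, two classical theorems describe such laws. Both
concern the Fr\'echet bounds on the joint survival function,
\begin{equation}
\label{eq:classical}
\Bigl(\sum_{i=1}^n\F_i(a_i)-(n-1)\Bigr)_+
\le\PP(X_1>a_1,\dots,X_n>a_n)\le\min_i\F_i(a_i).
\end{equation}
The first says that the upper bound is always attained, by the co-monotonic
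law, and that this law maximises every supermodular expectation
\citep{Lorentz1953,Tchen1980}. The second, due to \citet{DallAglio1972}, says
that the lower bound behaves differently. For two risks, it is attained by
counter-monotonicity. For three or more non-degenerate risks, it is attained
only by mutual exclusivity, under which at most one risk exceeds its essential
infimum, or by the mirror image of this structure. Mutual exclusivity is then
the safest dependence structure \citep{Dhaene1999,Cheung2014}. See
\citet{Puccetti2015} for a survey.

\citet{Mohammed2026} recently placed mutual exclusivity in a hierarchy. A
non-negative vector is \emph{$m$-exclusive} if at most $m-1$ of its components
are positive, almost surely, and \emph{jointly exclusive} if this holds with
$m=n$. That paper shows that an $m$-exclusive law is determined by its
$(m-1)$-dimensional margins, and it characterises the margins that occur. For
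$m\ge3$, the class of $m$-exclusive laws with given marginals is large, and its
members need not be safe. The determination result suggests a different
comparison, with all laws that share the $(m-1)$-dimensional margins.

Classes with such overlapping margins have been studied by
\citet{Ruschendorf1991}, \citet{Joe1997} and \citet{Embrechts2010}, and, as a
transport problem, by \citet{Gladkov2019}. The analogue
of~\eqref{eq:classical} for these classes comes from Boole's problem, a finite
linear programme \citep{Hailperin1965}. Write $N=\{1,\dots,n\}$ and
$\F_I(a_I)=\PP(X_i>a_i,\ i\in I)$.

\begin{definition}
\label{def:bounds}
Let $2\le m\le n$ and $a\in[-\infty,\infty)^n$. The \emph{lower} and
\emph{upper Fr\'echet bounds of order $m$} at $a$ are the minimum and the
maximum of $\PP(A_1\cap\dots\cap A_n)$ over all events satisfying
\[
\PP\Bigl(\bigcap_{i\in I}A_i\Bigr)=\F_I(a_I),\qquad I\subseteq N,\quad|I|\le m-1.
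\]
The vector $X$ \emph{attains} one of these bounds if $\F_N$ equals it at every
$a$.
\end{definition}

For $m=2$, these are the bounds~\eqref{eq:classical}. For $m=n=3$, they are the
survival versions of the bounds in \citet[Chapter~3]{Joe1997}, which are known
not to define a law in general. We ask: \emph{which laws attain the bounds of
order $m$, and are these laws extremal in the sense of Lorentz and Tchen?} We
are not aware of an earlier answer for general $m$ and $n$.

The paper makes two contributions. First, we identify the supports that play
the role of monotone curves at order $m$ and prove a rearrangement theorem for
them (Theorem~\ref{thm:rearrangement}). The hypothesis involves only $m$
components at a time, whereas the conclusion covers payoffs that depend on all
$n$. In particular, every $m$-exclusive vector is the safest one with its
$(m-1)$-dimensional margins, in the sense of $m$-supermodular payoffs. The
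theorem needs a completeness assumption, and Example~\ref{ex:counter} shows
that this cannot be dropped.

Second, we prove Dall'Aglio's theorem at every order for regular vectors
(Theorem~\ref{thm:period}). These are non-negative, their marginals are
continuous apart from atoms at zero, and their $(m-1)$-dimensional margins are
equivalent to the product of the marginals. Table~\ref{tab:period} gives the
outcome. The classical asymmetry between the two bounds recurs at orders
$6,10,\dots$ and is reversed at orders $4,8,\dots$. At odd orders, and thus
when bivariate margins are prescribed, exclusivity is the only structure that
attains either bound.

\begin{table}[ht]
\centering
\caption{Regular vectors attaining the Fr\'echet bounds of order $m$. The entry
`copulas' means that examples with continuous marginals exist.}
\label{tab:period}
\small
\begin{tabular}{llll}
\hline
Order & Dimension & Lower bound & Upper bound\\
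\hline
$m$ odd & $n\ge m$ & $m$-exclusive only & never\\
$m$ even & $n=m$ & $m$-exclusive; also copulas & copulas\\
$m\equiv2\pmod4$ & $n>m$ & $m$-exclusive only & copulas\\
$m\equiv0\pmod4$ & $n>m$ & $m$-exclusive; also copulas & never\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} introduces monotone sets and proves an interpolation
inequality on finite grids. Section~\ref{sec:main} contains the two theorems.
Section~\ref{sec:discussion} treats aggregate losses, the role of the
hypotheses and joint mixability, and Section~\ref{sec:conclusions} concludes.
The remaining proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and the parity of orthants}

Throughout, $2\le m\le n$ and $k=m-1$. We write $\mathcal F_k(X)$ for the class
of random vectors with the same $k$-dimensional margins as $X$, and $\Gamma_J$
for the projection of a set $\Gamma$ onto the coordinates in $J$. For
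$a\in\RR^J$ and $\sigma\in\{\pm1\}^J$, let
\[
O_\sigma(a)=\{x\in\RR^J:\ \sigma_i(x_i-a_i)>0,\ i\in J\},
\qquad\pi(\sigma)=\prod_{i\in J}\sigma_i .
\]
We call $\pi(\sigma)$ the \emph{parity} of the open orthant $O_\sigma(a)$. The
\emph{bound of sign $\eps$} is the lower bound of order $m$ if $\eps=+1$, and
the upper bound if $\eps=-1$.

A function $g:\RR^n\to\RR$ is \emph{$m$-supermodular} if its rectangular
increments in any $m$ distinct coordinates are non-negative, the other
coordinates being held fixed; see \citet{Foldes2005} for the binary case. For
smooth $g$, this means $\partial_{i_1}\cdots\partial_{i_m}g\ge0$ whenever
$i_1<\dots<i_m$.

\begin{lemma}
\label{lem:local}
If $X$ attains the bound of sign $\eps$, then
\begin{equation}
\label{eq:local}
\min_{\pi(\sigma)=\eps}
\PP\bigl(X_i>a_i\text{ if }\sigma_i=1,\ X_i\le a_i\text{ if }\sigma_i=-1;\ i\in J\bigr)=0
\end{equation}
for all $J\subseteq N$ with $|J|=m$ and all $a\in\RR^J$.
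\end{lemma}

\begin{proof}
Take the thresholds outside $J$ equal to $-\infty$. The function $\pi$, viewed
as a signed measure on $\{\pm1\}^J$, has vanishing $k$-dimensional margins.
If~\eqref{eq:local} fails, we may subtract $\delta\eps\pi$ from the law of the
sign pattern, for small $\delta>0$, and still have a law. This preserves the
constraints in Definition~\ref{def:bounds} and changes the probability of the
intersection by $-\eps\delta$, so the bound is not attained.
\end{proof}

\subsection{Monotone sets of higher order}

\begin{definition}
\label{def:monotone}
A compact set $\Gamma\subseteq[0,1]^n$ is \emph{monotone of order $m$ and sign
$\eps$} if, for every $J$ with $|J|=m$ and every $a\in\RR^J$, some orthant
$O_\sigma(a)$ of parity $\eps$ misses $\Gamma_J$. It is \emph{complete} if, in
addition, $\Gamma_I=[0,1]^I$ whenever $|I|=k$.
\end{definition}

An orthant that misses $\Gamma_J$ will be called \emph{empty}. The first
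condition holds automatically when $a\notin(0,1)^J$. For $m=2$, the diagonal is
complete and monotone of sign $-1$. There are three natural families of higher
order.

\begin{example}
\label{ex:sets}
Each of the following sets is complete and monotone of order $m$.
\begin{itemize}
\item[(1)] \emph{Exclusivity.} Let $\Gamma$ consist of the points of $[0,1]^n$
with at most $k$ positive coordinates. For $a\in(0,1)^J$, the orthant with all
signs positive is empty, so $\eps=+1$. Any $k$ coordinates can be completed by
zeros.

\item[(2)] \emph{Polynomial factors.} Let $m$ be even, $t_1<\dots<t_n$, and let
$\Phi$ be the standard normal distribution function. Let $\Gamma$ be the
closure of
\[
\{(\Phi(p(t_1)),\dots,\Phi(p(t_n))):\ p\text{ a real polynomial},\ \deg p\le m-2\}.
\]
The difference of two such polynomials cannot alternate strictly in sign at $m$
points. At every $a$, one of the two alternating orthants is therefore empty.
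Both have parity $\eps=(-1)^{m/2}$. Completeness follows from Lagrange
interpolation and compactness.

\item[(3)] \emph{Deviations from a common level.} Let $r,s\ge0$ be integers
with $r+s=m-2$. Let $\Gamma^{r,s}$ consist of the $x\in[0,1]^n$ such that, for
some $t\in[0,1]$, at most $r$ coordinates exceed $t$ and at most $s$ lie below
$t$. Given $a$, put the sign $+1$ on its $r+1$ largest coordinates and $-1$ on
the other $s+1$. A point of $\Gamma^{r,s}$ in this orthant would satisfy
$t\ge x_i>a_i\ge a_j>x_j\ge t$ for some $i$ and $j$. The orthant is thus empty,
and $\eps=(-1)^{s+1}$. Any $k$ coordinates can be completed by repeating the
$(r+1)$-th largest of them. For $n=m$ and $s=0$, this is the tropical
hyperplane on which the minimum is attained at least twice.
\end{itemize}
\end{example}

A complete monotone set is almost a graph over any $k$ of its coordinates.

\begin{lemma}
\label{lem:simple}
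Let $\Gamma$ be complete and monotone of order $m$, and let $|I|=k$. Lebesgue
almost every $a\in(0,1)^I$ is \emph{simple}, meaning that exactly one point
$\gamma(a)\in\Gamma$ has $I$-coordinates $a$. The simple points form a Borel
set on which $\gamma$ is continuous. If $a$ is simple and $\tau\in\{\pm1\}^I$,
then every neighbourhood of $\gamma(a)$ contains a point $x\in\Gamma$ with
$x_I\in O_\tau(a)$.
\end{lemma}

\subsection{An interpolation inequality}

Let $G=\prod_{i\in N}\{0,\dots,n_i\}$ with all $n_i\ge1$. A \emph{cut of order
$j$} is a vector $a=(a_i,\ i\in I)$ with $|I|=j$ and
$a_i\in\{\frac12,\frac32,\dots,n_i-\frac12\}$. The functions
$e_a(x)=\prod_{i\in I}\one\{x_i>a_i\}$ form a basis of the functions on $G$.
The \emph{degree} of a function is the largest order occurring in its
expansion. A function of degree at most $k$ is thus a sum of functions of $k$
coordinates. Note that
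\[
e_a^\sigma(x):=\pi(\sigma)\,\one\{x_I\in O_\sigma(a)\}
=e_a(x)+\text{terms of lower degree}.
\]
A \emph{cube at $a$} is a set $Q$ of $2^j$ points, with $x_i=a_i\pm\frac12$ for
$i\in I$ and the other coordinates fixed. Let $\Delta_Qf$ be the rectangular
increment of $f$ over $Q$. If $f$ has degree at most $j$, then $\Delta_Qf$ is
the coefficient of $e_a$ in $f$.

We call $\C\subseteq G$ a \emph{frame of sign $\eps$} if
\begin{itemize}
\item[(F1)] at every cut of order $m$, some orthant of parity $\eps$ misses the
corresponding projection of $\C$;
\item[(F2)] at every cut of order at most $k$, some cube is contained in $\C$.
\end{itemize}
Part~(a) below follows the linear-algebra proof of the Sauer--Shelah lemma
\citep{Frankl1983,Smolensky1997}. It shows that a frame on a binary grid is a
maximum class in the sense of learning theory \citep{Floyd1995}. Part~(b) gives
the sign of the interpolation error.

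\begin{proposition}
\label{prop:frame}
Let $\C$ be a frame of sign $\eps$.
\begin{itemize}
\item[(a)] For every $g:G\to\RR$, exactly one function $Pg$ of degree at most
$k$ agrees with $g$ on $\C$.
\item[(b)] If $\Delta_Qg\ge0$ for every cube $Q$ of order $m$, then
$\eps\,(g-Pg)\ge0$ on $G$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) A basis function of degree greater than $k$ factors as $e_ae_{a'}$, with
$a$ of order $m$ and $a'$ on other coordinates. By (F1), it agrees on $\C$ with
$(e_a-e_a^\sigma)e_{a'}$ for some $\sigma$, and this has lower degree.
Iterating gives existence. If a function of degree $j\le k$ vanishes on $\C$,
then (F2) shows that its coefficients of order $j$ vanish. This gives
uniqueness, and hence the linearity of $P$.

(b) Fix $y\in G$. Changing one coordinate at a time, in unit steps, gives
\begin{equation}
\label{eq:telescope}
g(x)=g(y)+\sum_{l\in N}\sum_b w_{l,b}(x)\,f_{l,b}(x),
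\end{equation}
where $b$ runs over $\{\frac12,\dots,n_l-\frac12\}$ and
\begin{align*}
w_{l,b}(x)&=\one\{x_l>b\}-\one\{y_l>b\},\\
f_{l,b}(x)&=g(x_1,\dots,x_{l-1},b+\tfrac12,y_{l+1},\dots,y_n)\\
&\qquad-g(x_1,\dots,x_{l-1},b-\tfrac12,y_{l+1},\dots,y_n).
\end{align*}
Fix $l$ and $b$, and drop these subscripts. By~\eqref{eq:telescope}, it
suffices to show that $\eps\,P(wf)(y)\le0$.

The function $f$ does not depend on $x_l$. Each of its increments of order $k$
is either zero or an increment of $g$ of order $m$, so it is non-negative. The
projection $\C'$ of $\C$ along coordinate $l$ inherits (F1) and (F2). By the
proof of~(a), $f$ agrees on $\C'$ with a function of degree at most $k$ in the
coordinates $N\setminus\{l\}$. Its coefficient $d_a$ at a cut $a$ of order $k$
is the increment of $f$ over a cube in $\C'$. Hence $d_a\ge0$.

For each such $a$, use (F1) to choose an empty orthant of parity $\eps$ at the
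cut $(a,b)$. Write its sign vector as $(\tau(a),\rho(a))$, where $\rho(a)$ is
the sign in coordinate $l$. Since $e_a^{\tau(a)}$ has leading term $e_a$,
\[
f=R+\sum_ad_a\,e_a^{\tau(a)}\quad\text{on }\C,\qquad\deg R\le k-1 .
\]
Let $s=\sgn(y_l-b)$, so that $w(x)=-s\,\one\{\sgn(x_l-b)=-s\}$. If $x\in\C$ and
$e_a^{\tau(a)}(x)\ne0$, then $\sgn(x_l-b)=-\rho(a)$. On $\C$, the product
$w\,e_a^{\tau(a)}$ therefore equals $-s\,e_a^{\tau(a)}$ if $\rho(a)=s$, and
zero otherwise. By uniqueness in~(a),
\[
P(wf)=wR-\sum_{a:\,\rho(a)=s}d_a\,s\,e_a^{\tau(a)} .
\]
Now $w(y)=0$, and $s\,\pi(\tau(a))=\eps$ for every term of the sum. Thus
\[
\eps\,P(wf)(y)=-\sum_{a:\,\rho(a)=s}d_a\,\bigl|e_a^{\tau(a)}(y)\bigr|\le0.\qedhere
\]
\end{proof}

When $\C$ consists of the grid points with at most $k$ positive coordinates,
$Pg$ is the inclusion--exclusion sum of \citet[Section~4.2]{Mohammed2026}, and
part~(b) is an inequality of Bonferroni type.

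\section{Main Results}
\label{sec:main}

\subsection{The rearrangement theorem}

\begin{theorem}
\label{thm:rearrangement}
Let $\Gamma$ be complete and monotone of order $m$ and sign $\eps$, and let $U$
be any random vector with values in $\Gamma$. Let $X_i=h_i(U_i)$, $i\in N$, be
almost surely finite, where the $h_i:[0,1]\to[-\infty,\infty]$ are
non-decreasing. Then
\begin{equation}
\label{eq:rearrangement}
\eps\,\E[g(X)]\le\eps\,\E[g(Y)],\qquad Y\in\mathcal F_k(X),
\end{equation}
for every continuous $m$-supermodular $g$ such that $\E[\hat g(|X_i|)]<\infty$
for all $i$, where $\hat g(t)=\max_{\|x\|_\infty\le t}|g(x)|$. Moreover, $X$
attains the Fr\'echet bound of order $m$ and sign $\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: finitely many values.} Suppose that $X$ is finitely supported,
and discard its constant components. If at most $k$ remain, then $X$ and $Y$
have the same law. Otherwise, the corresponding projection of $\Gamma$ is again
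complete and monotone. We may thus assume that $X_i$ has $n_i+1\ge2$ atoms,
which we label $0,\dots,n_i$ in increasing order. Both $X$ and $Y$ then take
values in $G$.

For each atom of $X$, select a point of $\Gamma$ that is mapped to it. In
coordinate $i$, the selected points with label $j-1$ lie strictly below those
with label $j$. Choose a threshold $t_{ij}$ in the open interval between the
two groups, for $j=1,\dots,n_i$. By Lemma~\ref{lem:simple} and Fubini's
theorem, almost every choice has the following property. Any $k$ thresholds
from distinct coordinates form a simple point $a$, and no remaining coordinate
of $\gamma(a)$ lies on one of its thresholds. Fix such a choice.

Assign to each $u\in\Gamma$ lying on no threshold the grid point
$(\#\{j:t_{ij}<u_i\},\ i\in N)$, and let $\C$ be the set of these grid points.
It contains the atoms of $X$. It satisfies (F1) because $\Gamma$ is monotone.
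The last statement of Lemma~\ref{lem:simple} gives a cube in $\C$ at each cut
of order $k$, and faces of these cubes serve for the lower orders. Thus $\C$ is
a frame of sign $\eps$. As $Pg$ is a sum of functions of $k$ coordinates,
Proposition~\ref{prop:frame} yields
\[
\eps\,\E[g(X)]=\eps\,\E[Pg(X)]=\eps\,\E[Pg(Y)]\le\eps\,\E[g(Y)].
\]

\emph{Step 2: the general case.} Apply the non-decreasing map
$x\mapsto\sgn(x)\min\{j,\lfloor j|x|\rfloor/j\}$ to all components of $X$ and
$Y$. Step~1 applies to the rounded vectors. Their payoffs are dominated by
$\sum_i\hat g(|X_i|)$ and $\sum_i\hat g(|Y_i|)$, so letting $j\to\infty$
gives~\eqref{eq:rearrangement}.

Finally, the indicators $\one\{X_i>a_i\}$ are non-decreasing functions of the
$U_i$. The events in Definition~\ref{def:bounds} have indicators with the same
$k$-dimensional margins. Applying~\eqref{eq:rearrangement} with
$g(x)=\prod_i(x_i)_+$ proves the last claim.
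\end{proof}

For $m=2$, the diagonal gives the inequality of Lorentz and Tchen, and
Example~\ref{ex:sets}(1) gives that of Dhaene and Denuit. Completeness is
automatic for the following class of losses.

\begin{definition}
\label{def:regular}
A non-negative vector $X$ is \emph{regular} (at order $m$) if each marginal
distribution function $F_i$ is continuous on $(0,\infty)$ with $F_i(0)<1$, and
if each $k$-dimensional margin has the same null sets as the product of its
marginals.
\end{definition}

For $m=2$, the second condition is void. A copula is regular exactly when its
$k$-dimensional margins have almost everywhere positive densities. For regular
$X$, put
\begin{equation}
\label{eq:U}
U_i=\frac{F_i(X_i)-F_i(0)}{1-F_i(0)},\qquad\Gamma=\operatorname{supp}U .
\end{equation}
The law of $U_i$ mixes a possible atom at zero with the uniform law. Almost
surely, $X_i$ is a non-decreasing function of $U_i$, and $X_i>0$ if and only if
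$U_i\in(0,1)$. On $(0,1)^k$, each $k$-dimensional margin of $U$ is equivalent
to Lebesgue measure. Hence $\Gamma_I=[0,1]^I$ whenever $|I|=k$.

\begin{corollary}
\label{cor:equivalence}
For regular $X$, the following are equivalent:
\begin{itemize}
\item[(a)] $X$ attains the bound of sign $\eps$;
\item[(b)] condition~\eqref{eq:local} holds for all $J$ with $|J|=m$ and all $a$;
\item[(c)] the set $\Gamma$ in~\eqref{eq:U} is complete and monotone of order
$m$ and sign $\eps$;
\item[(d)] for all bounded non-decreasing $h_i$, the vector
$h(X)=(h_i(X_i),\ i\in N)$ minimises $\eps\,\E[g(Y)]$ over
$Y\in\mathcal F_k(h(X))$, for every continuous $m$-supermodular $g$;
\item[(e)] statement~(d) holds for the single payoff $g(x)=(x_1+\dots+x_n)^m$.
\end{itemize}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:local} gives (a)$\Rightarrow$(b). For $u\in(0,1)$, the event
$\{U_i>u\}$ is almost surely of the form $\{X_i>a_i\}$, and an open null set
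misses the support. Hence (b)$\Rightarrow$(c). Theorem~\ref{thm:rearrangement}
gives (c)$\Rightarrow$(a) and (c)$\Rightarrow$(d), and (e) is a special case
of~(d). Finally, suppose that~\eqref{eq:local} fails. Take
$h_i(x)=\one\{x>a_i\}$ for $i\in J$ and $h_i=0$ otherwise. The perturbation in
Lemma~\ref{lem:local} changes the $m$-th moment of the sum by
$-\eps\delta\,m!$, so~(e) fails.
\end{proof}

For regular losses, attaining a Fr\'echet bound thus means remaining extremal
after arbitrary limits, layers and binary triggers have been applied to the
individual lines.

\subsection{Dall'Aglio's theorem and the period four}

\begin{theorem}
\label{thm:period}
Let $2\le m\le n$ and $\eps\in\{\pm1\}$.
\begin{itemize}
\item[(a)] If a regular vector $X$ attains the bound of order $m$ and sign
$\eps$, then either $X$ is $m$-exclusive and $\eps=+1$, or
\begin{equation}
\label{eq:period}
m\text{ is even},\qquad\text{and}\qquad n=m\ \text{ or }\ \eps=(-1)^{m/2}.
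\end{equation}
\item[(b)] Every $m$-exclusive vector attains the lower bound.
Whenever~\eqref{eq:period} holds, some regular copula attains the bound of sign
$\eps$.
\item[(c)] Let $X$ be regular with continuous marginals, and let $X'$ be an
independent copy. Then $X$ attains the bound of sign $\eps$ if and only if $m$
is even and each $J$ with $|J|=m$ has a sign vector $\sigma^J$ of parity $\eps$
such that
\begin{equation}
\label{eq:antichain}
\PP\bigl(\sigma_i^J(X_i-X_i')>0\text{ for all }i\in J\bigr)=0 .
\end{equation}
In that case, any $m-1$ components determine the others almost surely.
\end{itemize}
\end{theorem}

For $m=2$, condition~\eqref{eq:antichain} is the usual definition of co- or
counter-monotonicity. The proof of~(a) has two steps. The first is geometric
and excludes odd orders.

\begin{lemma}
\label{lem:antipodal}
Let $\Gamma$ be monotone of order $m$ and sign $\eps$, and let $|J|=m$. Let
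$\theta$ be a finite measure on $\Gamma_J$ whose $k$-dimensional margins are
absolutely continuous with respect to Lebesgue measure. Then, at
$\theta$-almost every $x$, there are two opposite empty orthants $O_\sigma(x)$
and $O_{-\sigma}(x)$, both of parity $\eps$. In particular, $m$ is even unless
$\theta=0$.
\end{lemma}

The second step is a count of signs, which uses one additional component.

\begin{proof}[Proof of Theorem~\ref{thm:period}(a) and (b)]
(a) Let $U$ and $\Gamma$ be as in~\eqref{eq:U}. By
Corollary~\ref{cor:equivalence}, $\Gamma$ is complete and monotone of sign
$\eps$.

Suppose first that $X$ is $m$-exclusive. Fix $J$ with $|J|=m$, $a\in(0,1)^J$
and $j\in J$. Every point of $(0,1)^{J\setminus\{j\}}$ lifts to a point of
$\Gamma_J$, whose $j$-th coordinate must vanish. No orthant at $a$ with
$\sigma_j=-1$ is therefore empty. As $j$ was arbitrary, $\eps=+1$.

Now suppose that $X$ is not $m$-exclusive. Then $\PP(U_J\in(0,1)^J)>0$ for some
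$J$ with $|J|=m$. Lemma~\ref{lem:antipodal}, applied to the law of $U_J$
restricted to $(0,1)^J$, shows that $m$ is even. It remains to determine $\eps$
when $n>m$. Fix $l\notin J$.

Draw $x\in\Gamma$ from the law of $U$ given $U_J\in(0,1)^J$, and draw $b$
independently and uniformly from $(0,1)$. We regard $b$ as a value of
coordinate $l$. For each $j\in J$, the vector $(x_{J\setminus\{j\}},b)$ has a
Lebesgue density. By Lemmas~\ref{lem:simple} and~\ref{lem:antipodal} and
Fubini's theorem, the following hold almost surely:
\begin{itemize}
\item[(i)] two opposite orthants $O_{\pm\sigma}(x_J)$ of parity $\eps$ are empty;
\item[(ii)] $x_{J\setminus\{j\}}$ is simple for every $j\in J$;
\item[(iii)] for every pair $\{i,j\}\subseteq J$, the point
$(x_{J\setminus\{i,j\}},b)$ is simple, and the point $z^{ij}\in\Gamma$ above it
satisfies $z^{ij}_i\ne x_i$ and $z^{ij}_j\ne x_j$.
\end{itemize}
Since $x_l<1$ almost surely, we may fix such $x$ and $b$ with $b>x_l$.

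For each $j\in J$, choose an empty orthant of parity $\eps$ at
$(x_{J\setminus\{j\}},b)$, with sign vector $\tau^j$. By~(ii), the points of
$\Gamma$ near $x$ realise every sign pattern on $J\setminus\{j\}$, and their
$l$-th coordinates lie below $b$. Hence $\tau^j_l=+1$, and
\begin{equation}
\label{eq:row}
\prod_{i\in J\setminus\{j\}}\tau^j_i=\eps,\qquad j\in J .
\end{equation}

Fix a pair $\{i,j\}\subseteq J$, and put $c_i=\sgn(z^{ij}_i-x_i)$ and
$c_j=\sgn(z^{ij}_j-x_j)$. By~(iii), the points of $\Gamma$ near $z^{ij}$ realise
every sign pattern on $(J\setminus\{i,j\})\cup\{l\}$, while keeping the signs
$c_i$ and $c_j$. They avoid the orthants with signs $\tau^j$ and $\tau^i$, so
$\tau^j_i=-c_i$ and $\tau^i_j=-c_j$. They also avoid both orthants in~(i), so
$(c_i,c_j)\ne\pm(\sigma_i,\sigma_j)$. Consequently,
\begin{equation}
\label{eq:pair}
\tau^j_i\,\tau^i_j=-\sigma_i\sigma_j .
\end{equation}
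Multiply~\eqref{eq:pair} over the $m(m-1)/2$ pairs. By~\eqref{eq:row} and
$\pi(\sigma)=\eps$,
\[
\eps^m=(-1)^{m(m-1)/2}\,\eps^{m-1}.
\]
As $m$ is even, this says that $\eps=(-1)^{m/2}$.

(b) The first claim follows from Example~\ref{ex:sets}(1) and
Theorem~\ref{thm:rearrangement}, with $U_i=X_i/(1+X_i)$. For even $m$, let
$\xi_0,\dots,\xi_{m-2}$ be independent standard normal variables, and let
\begin{equation}
\label{eq:factor}
Z_i=\xi_0+\xi_1t_i+\dots+\xi_{m-2}t_i^{m-2},\qquad t_1<\dots<t_n .
\end{equation}
Any $k$ of the $Z_i$ are non-degenerate Gaussian, since Vandermonde matrices
are invertible. The copula of $Z$ is therefore regular. By
Example~\ref{ex:sets}(2) and Theorem~\ref{thm:rearrangement}, it attains the
bound of sign $(-1)^{m/2}$. When $n=m$, reflecting one coordinate changes the
parity of every orthant and gives the other sign.
\end{proof}

Part~(c) is proved in Appendix~\ref{app:proofs}. Where exclusivity is the only
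possibility, we obtain an explicit test on the margins. Let $\mu^{(I)}$ be the
law of $(X_i\one\{i\in I\},\ i\in N)$, and put
\[
\nu=\sum_{|I|\le k}(-1)^{k-|I|}\binom{n-1-|I|}{k-|I|}\,\mu^{(I)} .
\]
\citet[Sections~3.5 and~4.2]{Mohammed2026} proved that $\mathcal F_k(X)$
contains an $m$-exclusive vector if and only if $\nu\ge0$, in which case $\nu$
is its law.

\begin{corollary}
\label{cor:criterion}
Let $X$ be regular. Suppose that $m$ is odd, or that $m\equiv2\pmod4$ and
$n>m$. The lower Fr\'echet bound of order $m$ is a joint survival function if
and only if $\nu\ge0$, and it is then the survival function of $\nu$.
\end{corollary}

\begin{proof}
A vector with this survival function belongs to $\mathcal F_k(X)$, as is seen
by setting $n-k$ thresholds to $-\infty$. It is therefore regular and attains
the lower bound, so it is $m$-exclusive by Theorem~\ref{thm:period}(a). The
converse follows from Theorem~\ref{thm:period}(b).
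\end{proof}

For $m=2$, the condition $\nu\ge0$ is Dall'Aglio's inequality
$\sum_i\F_i(0)\le1$.

\section{Further Discussion}
\label{sec:discussion}

\subsection{Aggregate losses}

Let $S=X_1+\dots+X_n$. The class $\mathcal F_k(X)$ fixes the first $k$ moments
of $S$ when the marginals have finite $k$-th moments. The payoffs $S^m$,
$(S-d)_+^{m-1}$ and $e^{tS}$, $t>0$, are all $m$-supermodular. Subject to its
integrability condition, Theorem~\ref{thm:rearrangement} shows that one law is
extremal for all of them. This is extremality in the $m$-convex order of
\citet{Denuit1998}. For instance, among all portfolios with the same bivariate
margins, a $3$-exclusive one has the smallest skewness, the smallest
exponential premiums and the smallest second moment of every stop-loss payout.

\begin{example}
\label{ex:credit}
Obligor $i$ defaults when $\xi_0+\xi_1t_i+\xi_2t_i^2>d_i$, where the $t_i$ are
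distinct. Whatever the thresholds and the joint law of the three factors, the
default indicators attain the lower bound of order four. Given their trivariate
margins, the model thus minimises the probability that all obligors default and
every exponential premium of the portfolio loss. Among laws with the same
marginals, the one-factor model $\xi_0>d_i$ maximises these quantities.

The passage to indicators matters here. For $m\ge4$, the Gaussian
vector~\eqref{eq:factor} is the only law in its class, because its covariances
force it onto a $k$-dimensional subspace. With Gaussian factors and generic
thresholds, the indicators instead charge every point of a frame $\C$. For each
$y\notin\C$, the functional $g\mapsto g(y)-Pg(y)$ is then an admissible
direction of perturbation, so every default pattern occurs in some law of the
class.
\end{example}

\subsection{The role of the hypotheses}

Theorem~\ref{thm:rearrangement} allows singular margins, but the classification
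in Theorem~\ref{thm:period} does not extend to them.

\begin{example}
\label{ex:singular}
Let $n\ge3$ and $(n-2)/(n-1)\le\vartheta<1$. With probability
$n(1-\vartheta)/2$, draw two independent uniform variables, give the larger to
one line chosen uniformly at random, and give the smaller to all other lines.
Otherwise, give all lines a common value, with sub-probability density
$\vartheta-(n-2)(1-\vartheta)(1-u)$ on $(0,1)$. Every pair of the resulting
vector $U$ has the copula
\[
\vartheta\min\{u,v\}+(1-\vartheta)uv ,
\]
and so does every pair of $1-U$. The two vectors lie in $\Gamma^{1,0}$ and
$\Gamma^{0,1}$. They therefore attain the upper and the lower bound of order
three, respectively. For $n=3$ and $\vartheta=\frac12$, this gives the sharp
range $\frac7{40}\le\E[Y_1Y_2Y_3]\le\frac15$ over $Y\in\mathcal F_2(U)$.
\end{example}

Without completeness, the local condition~\eqref{eq:local} does not imply
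extremality.

\begin{example}
\label{ex:counter}
Let $m=4$, and split six binary components into three pairs. For a set $D$ of
vanishing components, let $q(D)$ be the number of pairs contained in $D$, minus
one. Since $q$ has degree two, the signed measure $(-1)^{|D|}q(D)$ has vanishing
trivariate margins. Let $X$ and $Y$ follow its normalised negative and positive
parts. Then $Y\in\mathcal F_3(X)$, and the zero set of $X$ is uniform on $19$
sets: the empty set, the $12$ two-element sets that meet two pairs, and the $6$
five-element sets.

Any four components contain a pair. The pattern that vanishes on this pair and
equals one on the other two components never occurs for $X$.
Hence~\eqref{eq:local} holds with $\eps=+1$. Nevertheless, all six components
equal one with probability $1/19$ under $X$ and with probability zero under $Y$.
\end{example}

The bounds of Definition~\ref{def:bounds} use the margins at one vector of
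thresholds only. Theorem~\ref{thm:period} therefore does not classify all
classes that contain a smallest survival function. For classes containing a
well-behaved density, however, extremal elements can be ruled out directly.

\begin{proposition}
\label{prop:bounded}
Let $3\le m<n$, and let $Y$ have a density on $[0,1]^n$ that is bounded away
from zero and infinity. Then $\mathcal F_k(Y)$ contains neither a pointwise
smallest nor a pointwise largest joint survival function.
\end{proposition}

\subsection{Connection with joint mixability}

A joint mix is a vector with constant sum \citep{Wang2016}.
\citet[Section~4.4]{Mohammed2026} related joint mixes to jointly exclusive
vectors by a homeomorphism of their supports. In even dimension $n$, the two
notions also share an extremal property. At any point, either the all-positive
or the all-negative orthant misses a hyperplane $\sum_ix_i=C$, and both have
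parity $+1$. Compactifying as in Example~\ref{ex:sets}(2), we find that every
joint mix attains the lower bound of order $n$, just as every jointly exclusive
vector does. The same holds for monotone images of joint mixes, such as the
vectors studied by \citet{Lee2014}. In odd dimension, the two orthants have
opposite parities, and a joint mix with a regular copula attains neither bound,
by Theorem~\ref{thm:period}(a). Joint exclusivity is extremal in every
dimension.

\section{Conclusions}
\label{sec:conclusions}

Co-monotonicity, counter-monotonicity and exclusivity are instances of one
condition: the support omits orthants of a fixed parity. On complete supports,
this condition makes a law extremal for $m$-supermodular payoffs, given its
$(m-1)$-dimensional margins. For regular losses, it is equivalent to attaining
a Fr\'echet bound of order $m$, and Table~\ref{tab:period} lists the orders and
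dimensions in which this can happen. In dimension $n>m$, the sign
$(-1)^{m/2}$ decides which bound a regular copula can attain. The classical
failure of counter-monotonicity beyond two risks is the case $m=2$.

Three questions remain. The first is to describe all complete monotone sets,
including those that carry singular margins. The second is whether completeness
can be dropped at order three, as Example~\ref{ex:counter} has order four. The
third is to classify the classes whose smallest survival function exists but
lies above the bound of Definition~\ref{def:bounds}.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
By completeness, some point of $\Gamma$ lies above every $a$. For $l\notin I$
and rationals $b<b'$, let $E$ be the compact set of those $a$ above which
$\Gamma$ has both a point with $x_l\le b$ and a point with $x_l\ge b'$. Suppose
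that $E$ has positive measure, and let $a$ be a density point. Every orthant at
$a$ meets $E$. Hence every orthant at $(a,(b+b')/2)$ meets
$\Gamma_{I\cup\{l\}}$, contrary to monotonicity. The non-simple points are
exactly those in one of these countably many compact null sets.

If $a$ is simple and $a'\to a$, compactness forces all points of $\Gamma$ above
$a'$ to converge to $\gamma(a)$. This gives continuity. Taking $a'$ in
$O_\tau(a)$ gives the last statement.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:antipodal}]
For $\sigma$ of parity $\eps$, let $W_\sigma$ be the set of $x\in\Gamma_J$ at
which $O_\sigma(x)$ is empty. These sets are compact and cover $\Gamma_J$, so it
suffices to treat one of them.

\emph{Step 1: a Lipschitz graph.} We use the change of coordinates of
\citet{Minty1962}. For $x,x'\in W_\sigma$, write $x'-x=v+t\sigma$ with
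$v\perp\sigma$. Then $|t|\le\|v\|_\infty$, since otherwise one of the two points
would lie in the empty orthant of the other. Thus $W_\sigma=\Psi(A)$, where
$A\subseteq\sigma^\perp$ is compact, $\Psi(v)=v+\phi(v)\sigma$, and $\phi$ is
Lipschitz. Extend $\phi$ to a Lipschitz function on the $k$-dimensional space
$\sigma^\perp$.

\emph{Step 2: tangent planes.} Let $\Psi_i$ be $\Psi$ with coordinate $i$
deleted. By the theorems of Lebesgue and Rademacher, almost every $v\in A$ is a
density point of $A$ at which $\Psi$ is differentiable. A Lipschitz map between
$k$-dimensional spaces sends null sets to null sets. By the area formula, it
also sends the set where its derivative is singular to a null set
\citep[Chapter~3]{Evans1992}. The $k$-dimensional margins of $\theta$ are
absolutely continuous. Hence, for $\theta$-almost every $x=\Psi(v)\in W_\sigma$,
the point $v$ is a density point of $A$, the map $\Psi$ is differentiable at
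$v$, and every $D\Psi_i(v)$ is invertible.

Fix such an $x$. The range $H$ of $D\Psi(v)$ is a hyperplane whose normal $\eta$
has no zero coordinate. It meets every open orthant at the origin except the two
with signs $\pm\sgn\eta$. Since $v$ is a density point, every direction in $H$
is a limit of directions from $x$ to points of $W_\sigma$. Thus all orthants at
$x$ other than those with signs $\pm\sgn\eta$ meet $\Gamma_J$. As $O_\sigma(x)$
is empty, $\sigma=\pm\sgn\eta$.

\emph{Step 3: the opposite orthant.} For small $\delta>0$, the orthants at
$x-\delta\sigma$ with signs other than $\pm\sigma$ still meet $\Gamma_J$. The
one with signs $\sigma$ contains $x$. By monotonicity,
$O_{-\sigma}(x-\delta\sigma)$ is empty and has parity $\eps$. Letting
$\delta\downarrow0$ shows that $O_{-\sigma}(x)$ is empty. Finally,
$\pi(-\sigma)=\pi(\sigma)$ forces $m$ to be even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}(c)]
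Let $U$ and $\Gamma$ be as in~\eqref{eq:U}. Condition~\eqref{eq:antichain} says
that no two points of $\Gamma_J$ have a difference with strict signs $\sigma^J$.
If it holds, one of the orthants $O_{\pm\sigma^J}(a)$ is empty at every $a$. For
even $m$, both have parity $\eps$, and Corollary~\ref{cor:equivalence} applies.

Conversely, let $X$ attain the bound, and fix $J$. Apply
Lemma~\ref{lem:antipodal} to the law of $U_J$. It shows that $m$ is even and
that the points with two opposite empty orthants of parity $\eps$ have full
measure. These points form a closed set, so they exhaust the support $\Gamma_J$.

For almost every $a\in(0,1)^J$ and every $i\in J$, the point
$a_{J\setminus\{i\}}$ is simple, and the point $x^i\in\Gamma_J$ above it has
$x^i_i\ne a_i$. By Lemma~\ref{lem:simple}, any empty orthant at $a$ has sign
$\sgn(a_i-x^i_i)$ in coordinate $i$. The empty orthant at $a$ is thus unique,
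and its sign vector $\sigma(a)$ is measurable and has parity $\eps$. Of two
opposite empty orthants at $x^i$, one contains the orthant at $a$ with the same
signs. The unordered pair $\{\sigma(a),-\sigma(a)\}$ is therefore determined by
$a_{J\setminus\{i\}}$. This holds for every $i$, so the pair is almost
everywhere constant, say $\{\sigma^J,-\sigma^J\}$.

If two points of $\Gamma_J$ had a difference with strict signs $\sigma^J$, then
neither of the orthants $O_{\pm\sigma^J}(a)$ would be empty for $a$ in the open
box between them. This is impossible, which proves~\eqref{eq:antichain}. The
last claim holds because $U_I$ is almost surely simple when $|I|=k$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:discussion}}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let the density satisfy $\delta\le f\le1/\delta$. Suppose that
$X\in\mathcal F_k(Y)$ minimises $\eps\F_N$ pointwise. For $|J|=m$ and
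$\pi(\sigma)=\eps$, the probability of $O_\sigma(a)$ equals $\eps\F_J(a)$ plus
terms fixed by the margins. Hence $X$ minimises this probability.

Write $O_\sigma(a)\cap[0,1]^J=\prod_{i\in J}A_i$. Fix $j\in J$ and
$\beta\in(0,1)$, and choose $a$ so that $A_j$ has length $1-\beta$ and the other
$A_i$ have a small length $\eta<\frac12$. Let $f_0=f\,\one\{x_J\in O_\sigma(a)\}$.
Let $T_i$ integrate out coordinate $i$ and redistribute it uniformly on
$[0,1]\setminus A_i$. The function
\[
f-\prod_{i\in J}(\mathrm{Id}-T_i)\,f_0
\]
has the same $k$-dimensional margins as $f$, because any such margin integrates
out a coordinate in $J$. It vanishes on the orthant. The terms in the expansion
of the product have disjoint supports. Each subtracted term other than $f_0$
involves at least two of the $T_i$, so it is at most
$\eta/((1-\eta)\beta\delta)$. For small $\eta$, the function is therefore a
density. It follows that $\PP(X_J\in O_\sigma(a))=0$.

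Give the endpoints $0$ and $1$ the signs $-1$ and $+1$. Suppose that a point of
the support of $X$ has $k$ coordinates at endpoints, with signs $c_i$, $i\in I$.
Since $\beta$ was arbitrary, each other coordinate must be at the endpoint of
sign $-\eps\prod_{i\in I}c_i$. The point is thus a vertex of the cube. Applying
the same argument to every $I$ shows that any $m$ of its signs have product
$-\eps$. As $n>m$, all its signs are equal. But the support projects onto
$[0,1]^k$ and $k\ge2$, so it contains such a point with two different signs.
This is a contradiction.
\end{proof}

\end{document}
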